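# A sharp DKW exponent in discrete convex estimation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\widehat F_n$ be the distribution function of the convex least squares estimator (LSE), computed from $n$ i.i.d. observations whose distribution function $F$ has a convex pmf on $\mathbb N$. We prove that $\Pr(\sqrt n\|\widehat F_n-F\|_\infty>t)\le Ce^{-2t^2/\kappa^2}$ with $\kappa=19/18$ and a universal constant $C$, and we construct examples showing that no smaller $\kappa$ works. The Marshall lemma of Balabdaoui and Durot gives $\kappa=2$. For convex densities on $[0,\infty)$, the sharp factor in the limit $n\to\infty$ followed by $t\to\infty$ is $(14\sqrt7-34)/3$. Both factors exceed 1, so neither LSE is asymptotically minimax for this tail probability when $t$ is large.

**Keywords:** asymptotic minimaxity, convex, Dvoretzky–Kiefer–Wolfowitz inequality, least squares, Marshall lemma, pmf

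## 1 Introduction

### 1.1 A short history

The inequality of Dvoretzky et al. (1956), with the constant of Massart (1990), says that the empirical distribution function $\mathbb F_n$ of an i.i.d. sample from $F$ satisfies

$$\Pr(\sqrt n\|\mathbb F_n-F\|_\infty>t)\le 2e^{-2t^2},\qquad n\ge1,\ t>0. \tag{1.1}$$

We call it the DKW inequality. A Marshall lemma carries it over to a shape-constrained estimator. When $F$ is concave, the least concave majorant of $\mathbb F_n$ is at least as close to $F$ as $\mathbb F_n$ is (Marshall, 1970). It therefore satisfies (1.1), and Kiefer and Wolfowitz (1976) studied its asymptotic minimaxity.

For the LSE of a convex density (Groeneboom et al., 2001), Dümbgen et al. (2007) proved that $\|\widehat F_n-F\|_\infty\le2\|\mathbb F_n-F\|_\infty$. Balabdaoui and Durot (2015) proved the same inequality for the LSE of a convex probability mass function (pmf), an estimator due to Durot et al. (2013). In both settings it follows that

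$$\Pr(\sqrt n\|\widehat F_n-F\|_\infty>t)\le 2e^{-t^2/2}. \tag{1.2}$$

This is the best tail bound for these estimators that we know of in the literature. It gives the parametric rate whatever the support of $F$, but it leaves open whether any of the loss in the exponent is real. A closely related question was asked by Balabdaoui and Wellner (2007, Section 2): is the LSE, or the maximum likelihood estimator, asymptotically minimax for a distribution function with a convex density? Limit laws are available for convex pmfs with finite support (Balabdaoui et al., 2017) and for densities with linear pieces (Chen and Wellner, 2016). These laws are defined through projections of Gaussian processes, and to our knowledge their worst-case tails have not been determined.

### 1.2 The discrete constant versus the continuous one

We determine how far (1.2) can be improved. Let $\bar\Phi$ be the standard normal tail function. Theorem 2.7 shows that there is a universal constant $C$ such that, for all convex pmfs on $\mathbb N$, all $n\ge 1$ and all $t>0$,

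$$\Pr(\sqrt n\|\widehat F_n-F\|_\infty>t)\le e^{-2(18t/19)^2}+Ce^{-9t^2/5}.$$

It also shows that, as $n\to\infty$ and then $t\to\infty$, the supremum of the left side over convex pmfs is equivalent to $\bar\Phi(36t/19)$. The optimal DKW exponent is therefore $648/361=1.795\ldots$, to be compared with $1/2$ in (1.2) and $2$ in (1.1). The factor $19/18$ is also sharp in a Pinsker-type inequality and in the law of the iterated logarithm (Corollary 2.8). It compares the worst-case behaviour of the two estimators. We do not claim that it bounds the ratio $\|\widehat F_n-F\|_\infty/\|\mathbb F_n-F\|_\infty$.

The value $19/18$ is a lattice effect. It comes from pmfs that are linear on $\{0,1,2\}$, put little mass at $2$, and spread almost half of their mass over a long tail. For convex densities the factor is smaller, although the two Marshall lemmas above have the same constant. Theorem 3.2 shows that, as $n\to\infty$ and then $t\to\infty$, the worst-case tail is $\exp\{-(2+o(1))t^2/\kappa_c^2\}$, where

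$$\kappa_c=\frac{14\sqrt7-34}{3}=1.0135\ldots$$

Since $\kappa_c>1$, the question of Balabdaoui and Wellner has a negative answer for the LSE under the loss $1\{\sqrt n\|\cdot\|_\infty>t\}$, for every sufficiently large $t$. We do not treat moderate $t$ or the maximum likelihood estimator.

Following Dümbgen et al. (2007) and Balabdaoui and Durot (2015), we work between two consecutive knots of the LSE and count sign changes. This bounds $\widehat F_n(x)$ on both sides by empirical means of explicit functions. The main step is a sharp bound on the Laplace transforms of these functions under an arbitrary convex pmf.

## 2 DKW inequality

Let $X_1,\dots,X_n$ be i.i.d. with distribution function $F$ and pmf $p$ on $\mathbb N=\{0,1,\dots\}$. Put $\Delta g(z)=g(z+1)-2g(z)+g(z-1)$ for $z\ge1$. We assume that $p$ is convex, that is, $\Delta p\ge0$. It is then nonincreasing. The LSE $\widehat p_n$ is the $\ell_2$-projection of the empirical pmf $\bar p_n$ onto the cone of square-summable convex sequences.

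We write $Pg$, $\mathbb P_ng$ and $\widehat P_ng$ for the means of $g$ under $p$, $\bar p_n$ and $\widehat p_n$, and $V(g)$ for the total variation of $g$. The triangular pmfs are

$$T_\theta(u)=\frac{2(\theta-u)_+}{\theta(\theta+1)},\qquad \theta=1,2,\dots$$

Let $\mathcal K_n$ consist of $0$ and the knots of $\widehat p_n$, which are the points where $\Delta\widehat p_n>0$. We use the following facts from Durot et al. (2013), in the form recalled in Section 2 of Balabdaoui and Durot (2015). The LSE is a pmf with support $\{0,\dots,\widehat s_n\}$, where $\max_iX_i\le\widehat s_n<\infty$, and

$$R_n(z):=\sum_{x=0}^{z-1}\big(\widehat F_n(x)-\mathbb F_n(x)\big)\ge0,\quad\text{with equality for } z\in\mathcal K_n. \tag{2.1}$$

The last knot is $\widehat s_n+1$, so $R_n$ vanishes outside $\{1,\dots,\widehat s_n\}$. Summing by parts twice gives, for every function $g$ on $\mathbb N$,

$$\widehat P_ng-\mathbb P_ng=\sum_{z\ge1}\Delta g(z)R_n(z). \tag{2.2}$$

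For integers $k\ge1$ and $1\le j\le\lceil k/2\rceil$, put $N=k+j$. Let $\ell=\ell_{k,j}$ be the least squares line fitted to $1\{u<k\}$ on $\{0,\dots,N-1\}$:

$$\ell(u)=\frac kN-\frac{6kj}{N(N^2-1)}\Big(u-\frac{N-1}2\Big). \tag{2.3}$$

**Lemma 2.1** *The line $\ell$ has the following properties.*

*(i) $1\le\ell(0)\le4/3$ and $\ell(N-1)\ge0$. If $j=\lceil k/2\rceil$, then $\ell(N)\le0$.*

*(ii) If $w$ is convex on $\{0,\dots,N-1\}$, then $\sum_{u<N}\ell(u)w(u)\ge\sum_{u<k}w(u)$, with equality if $w$ is linear.*

*(iii) $\sum_{u<N}\ell(u)^2\le\sum_{u<N}\ell(u)=k$.*

**Proof.** From (2.3),

$$\ell(0)-1=\frac{j(2k-j-1)}{N(N+1)},\qquad \ell(N-1)=\frac{k(k+1-2j)}{N(N+1)},\qquad \ell(N)=\frac{k(k-1-2j)}{N(N-1)}.$$

Moreover $\ell(0)\le x+3x(1-x)\le4/3$ with $x=k/N$. This proves (i).

The residual $r(u)=\ell(u)-1\{u<k\}$ is orthogonal to linear functions. Since $\ell$ is decreasing and nonnegative on $\{0,\dots,N-1\}$, the set $I=\{r<0\}$ consists of consecutive integers. If $I$ is empty, then $r=0$. Otherwise there is a line $L$ with $w\le L$ on $I$ and $w\ge L$ off $I$: take the chord over $I$, or a supporting line if $I$ is a single point. Hence $\sum rw=\sum r(w-L)\ge0$, which proves (ii).

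Part (iii) holds because an orthogonal projection does not increase the Euclidean norm. $\square$

We now introduce two kinds of *test pairs* $(g,m)$. In each, $m=P(J)$ for a half-line $J$, and $g$ differs from $1_J$ only on a block of $N$ consecutive integers. For $a\ge0$, a pair of the first kind is

$$\psi(u)=\begin{cases}1,&u<a,\\ \ell(u-a),&a\le u\le a+N-1,\\ 0,&u\ge a+N,\end{cases}\qquad m=F(a+k-1).$$

For $b\ge N-1$, a pair of the second kind is

$$\phi(u)=\begin{cases}0,&u\le b-N,\\ \ell(b-u),&b-N+1\le u\le b,\\ 1,&u>b,\end{cases}\qquad m=1-F(b-k).$$

Let $\mathcal T$ be the countable family of all test pairs. By Lemma 2.1,

$$0\le g\le4/3,\qquad V(g)\le2,\qquad Pg\ge m\qquad\text{for all }(g,m)\in\mathcal T. \tag{2.4}$$

The choice $k=j=1$ gives the indicators of half-lines. The pair of the first kind with $a=0$, $k=2$, $j=1$ will be the extremal one. It is $(\psi_*,F(1))$, where

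$$\psi_*=\big(\tfrac76,\tfrac23,\tfrac16,0,0,\dots\big).$$

**Lemma 2.2** *For every sample and every convex pmf $p$,*

$$\|\widehat F_n-F\|_\infty\le\sup_{(g,m)\in\mathcal T}(m-\mathbb P_ng).$$

**Proof.** If $x>\widehat s_n$, then $\widehat F_n(x)=\mathbb F_n(x)$, and the indicators of half-lines give the required bound at $x$. Otherwise let $a\le x<b$, with $a$ and $b$ consecutive in $\mathcal K_n$.

Take the function $\psi$ with this $a$, with $k=x-a+1$ and with $j=\min(b-x,\lceil k/2\rceil)$. Its block ends at $c=x+j\le b$. As $\widehat p_n$ is linear on the block, Lemma 2.1(ii) gives $\widehat P_n\psi=\widehat F_n(x)$.

Only the points $a-1$, $a$, $c$ and $c+1$ can contribute to (2.2).

- At $a-1$ and $c+1$, the values of $\Delta\psi$ are $\ell(0)-1\ge0$ and $\ell(N-1)\ge0$.
- At $a$, we have $R_n(a)=0$.
- At $c$, either $c=b$ and $R_n(c)=0$, or $j=\lceil k/2\rceil$ and $\Delta\psi(c)=-\ell(N)\ge0$.

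Thus $\widehat F_n(x)\ge\mathbb P_n\psi$, that is, $F(x)-\widehat F_n(x)\le m-\mathbb P_n\psi$.

Next take the function $\phi$ with this $b$, with $k=b-x$ and with $j=\min(x-a+1,\lceil k/2\rceil)$. Its block starts at $c=x+1-j\ge a$, so $\widehat P_n\phi=1-\widehat F_n(x)$. We have $\Delta\phi\ge0$ at $c-1$ and $b+1$, and $R_n(b)=0$. At $c$, either $c=a$ or $\Delta\phi(c)=-\ell(N)\ge0$. Thus $1-\widehat F_n(x)\ge\mathbb P_n\phi$, that is, $\widehat F_n(x)-F(x)\le m-\mathbb P_n\phi$. $\square$

The constant $19/18$ comes from the next computation.

**Lemma 2.3** *Let $U$ have pmf $T_\theta$ with $1\le\theta\le N-1$, and put*

$$\rho=\Pr(U<k)\,\frac{E\,\ell(U)^2}{(E\,\ell(U))^2}.$$

*Then $\rho\le19/18$ if $k=2$, and $\rho\le20/19$ if $k\ne2$.*

**Proof.** By (2.3), $\ell(u)$ is a positive multiple of $A-2-6u$, where

$$A=3N-1+\frac{N^2-1}{j}=9k-1+\frac{(k-2j)^2-1}{j}.$$

Since $EU=(\theta-1)/3$ and $\operatorname{Var}U=(\theta-1)(\theta+2)/18$, we have

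$$\rho=\Pr(U<k)(1+v),\qquad v=\frac{2(\theta-1)(\theta+2)}{(A-2\theta)^2}.$$

If $k=1$, then $\theta=1$ and $\rho=1$. If $k=2$, then $A=16$ and $\theta\le2$, so $v\le1/18$.

Let $k\ge3$. Then $A\ge9k-3/2$, because $k=2j$ forces $j\ge2$. For $\theta\le k$ it follows that

$$v\le\frac{2(k-1)(k+2)}{(7k-3/2)^2}\le\frac1{19},$$

since $(7k-3/2)^2-38(k-1)(k+2)=(k-3)(11k-26)+1/4>0$.

There remains the case $\theta=k+i$ with $1\le i\le j-1\le(k-1)/2$. Put

$$y=\theta+\tfrac12\ge3i+\tfrac32,\qquad z=\frac{9i+5}{7y}\le\frac49.$$

Then $A-2\theta\ge7y(1-z)$ and $(\theta-1)(\theta+2)\le y^2$, so

$$v\le\frac{2}{49(1-z)^2}=\frac2{49}\Big(1+2z+z^2\frac{3-2z}{(1-z)^2}\Big)\le\frac2{49}(1+2z+7z^2).$$

The last step uses that $(3-2z)/(1-z)^2$ is increasing and equals $171/25$ at $z=4/9$. On the other hand, $98\,i(i+1)\ge(9i+5)^2$ for $i\ge1$, which gives

$$\Pr(U\ge k)=\frac{i(i+1)}{\theta(\theta+1)}\ge\frac{i(i+1)}{y^2}\ge\frac{z^2}2.$$

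Therefore

$$\rho\le1+v-\Pr(U\ge k)\le1+\frac2{49}(1+2z-5z^2)\le1+\frac{12}{245}<\frac{20}{19}.\qquad\square$$

**Proposition 2.4** *For every convex pmf $p$ and every $(g,m)\in\mathcal T$,*

$$Pe^{\lambda(m-g)}\le e^{\lambda^2\kappa^2/8},\qquad\lambda\ge0, \tag{2.5}$$

*where $\kappa=19/18$ for the pair $(\psi_*,F(1))$ and $\kappa=20/19$ for all other pairs.*

**Proof.** We compare $g(X_1)$ with a two-point variable, in the manner of Bennett (1962) and Hoeffding (1963). Fix $\lambda>0$, and let $J$ be the half-line of the pair. The function

$$h(y)=\int_0^\lambda e^{-sy}\,ds=\frac{1-e^{-\lambda y}}y$$

is convex and decreasing. Call a finite nonnegative measure $\mu$ on $\mathbb N$ *good* if $\mu(1-e^{-\lambda g})\ge\mu(J)h(\kappa)$. Nonnegative combinations of good measures are good.

If $P$ is good, then

$$Pe^{-\lambda g}\le1-\frac m\kappa+\frac m\kappa e^{-\lambda\kappa}.$$

The right side is the Laplace transform of a variable with values in $\{0,\kappa\}$ and mean $m$, so Hoeffding's lemma yields (2.5). It therefore suffices to show that $P$ is good.

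We claim that $\mu$ is good whenever

$$\mu g\ge\mu(J)\qquad\text{and}\qquad\mu(J)\,\mu(g^2)\le\kappa(\mu g)^2. \tag{2.6}$$

We may assume that $\mu(J)>0$. The function $\tilde g=g\,\mu(J)/\mu g$ satisfies $0\le\tilde g\le g$, $\mu\tilde g=\mu(J)$ and $\mu(\tilde g^2)\le\kappa\mu(J)$. Jensen's inequality for the probability measure $\tilde g\,d\mu/\mu(J)$ gives

$$\mu(1-e^{-\lambda g})\ge\mu\big(\tilde g\,h(\tilde g)\big)\ge\mu(J)\,h\Big(\frac{\mu(\tilde g^2)}{\mu(J)}\Big)\ge\mu(J)h(\kappa).$$

This proves the claim. In particular, $\mu$ is good if $\mu g\ge\mu(J)$ and $\mu(g^2)\le\mu g$.

Suppose first that $g=\phi$ is of the second kind. Let $u_0$ be the first point of the block at which $\phi\ge1$. The function $\phi^2-\phi$ vanishes off the block, is nonpositive before $u_0$, and is nonnegative from $u_0$ on. Since $p$ is nonincreasing, Lemma 2.1(iii) gives

$$P(\phi^2-\phi)\le p(u_0)\sum_u\big(\phi(u)^2-\phi(u)\big)\le0. \tag{2.7}$$

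With (2.4), this shows that $P$ is good.

Now let $g=\psi$ be of the first kind. The restriction of $P$ to the complement of the block is good, because $\psi=1_J$ there. Every sequence $w$ on $\{0,\dots,N-1\}$ satisfies

$$w(u)=w(N-1)+\big(w(N-2)-w(N-1)\big)(N-1-u)+\sum_{\theta=1}^{N-2}\Delta w(\theta)(\theta-u)_+. \tag{2.8}$$

Hence the restriction of $P$ to the block, shifted by $-a$, is a nonnegative combination of the counting measure and of $T_1,\dots,T_{N-1}$. Each of these satisfies (2.6), by Lemmas 2.1 and 2.3. This settles the case $k\ne2$ and the pair $(\psi_*,F(1))$.

Finally, let $k=2$ and $a\ge1$. We apply (2.8) on the larger block $\{a-1,\dots,a+2\}$, where $\psi=(1,\frac76,\frac23,\frac16)$ and $1_J=(1,1,1,0)$. The four generating measures give the following values.

| $\mu$ | $\mu(J)$ | $\mu\psi$ | $\mu(J)\mu(\psi^2)/(\mu\psi)^2$ |
|---|---|---|---|
| $(1,0,0,0)$ | $1$ | $1$ | $1$ |
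| $(2,1,0,0)$ | $3$ | $19/6$ | $363/361$ |
| $(3,2,1,0)$ | $6$ | $6$ | $37/36$ |
| $(1,1,1,1)$ | $3$ | $3$ | $17/18$ |

All four satisfy (2.6) with $\kappa=20/19$. $\square$

We record a consequence for variances. Put $B=Pg-m\ge0$. The third derivative of $\lambda\mapsto\log Pe^{-\lambda(g-Pg)}$ is at most $(4/3)^3<6$ in absolute value. So (2.5) implies

$$\tfrac12\lambda^2\operatorname{Var}_Pg-\lambda^3\le\lambda B+\lambda^2\kappa^2/8.$$

Optimizing in $\lambda>0$, we obtain

$$\operatorname{Var}_Pg\le(19/36)^2+4\sqrt{Pg-m},\qquad(g,m)\in\mathcal T. \tag{2.9}$$

To pass from one test pair to a supremum we use a routine discretization. We give the details because the bound must hold uniformly in $n$, $t$ and $p$.

**Lemma 2.5** *Let $\mathcal C\subset\mathcal T$ be a family of pairs satisfying (2.5) with a common $\kappa$, and let $0<\gamma<2/\kappa^2$. There is a constant $C$, depending only on $\gamma$ and $\kappa$, such that*

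$$\Pr\Big(\sqrt n\sup_{(g,m)\in\mathcal C}(m-\mathbb P_ng)>t\Big)\le Ce^{-\gamma t^2},\qquad n\ge1,\ t>0.$$

**Proof.** Since $m-\mathbb P_ng\le1$, we may assume that $r=t/\sqrt n\le1$. Fix $\varepsilon\in(0,1/3)$ with $2(1-3\varepsilon)^2/\kappa^2\ge\gamma$. Write $X_i=F^{-1}(\xi_i)$, where the $\xi_i$ are i.i.d. uniform with empirical distribution function $\mathbb G_n$. We identify $g$ with $g\circ F^{-1}$, so that $P$ becomes the uniform law.

Divide $(0,1)$ into $L$ equal cells. Let $\mathbb G_n^L$ be the linear interpolant of $\mathbb G_n$ at their endpoints, and let $g^L$ be the step function formed by the cell averages of $g$. Then $\mathbb P_ng^L=\int g\,d\mathbb G_n^L$, and integration by parts gives

$$|\mathbb P_n(g^L-g)|\le2\|\mathbb G_n-\mathbb G_n^L\|_\infty.$$

Put $\eta=\varepsilon^2/(2\gamma)$ and choose $L$ with $\eta\log L\ge\gamma+\log2$. The number $\nu$ of observations in a given cell exceeds $\eta n$ with probability at most $2^nL^{-\eta n}\le e^{-\gamma n}\le e^{-\gamma t^2}$. Given $\nu$ with $1\le\nu\le\eta n$, apply (1.1) to the observations in that cell. The supremum of $|\mathbb G_n-\mathbb G_n^L|$ over the cell then exceeds $\varepsilon r/2$ with probability at most

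$$2\exp\Big(-\frac{\varepsilon^2t^2n}{2\nu}\Big)\le2e^{-\gamma t^2}.$$

Consequently,

$$\Pr\big(2\|\mathbb G_n-\mathbb G_n^L\|_\infty>\varepsilon r\big)\le3Le^{-\gamma t^2}. \tag{2.10}$$

Put $\delta=\varepsilon\sqrt{2/\gamma}$. The vectors of cell averages lie in $[0,4/3]^L$. So $\mathcal C$ splits into at most $L'=L'(L,\delta)$ classes such that $V(g^L-g_0^L)\le\delta$ for any two functions $g,g_0$ of the same class. In each class choose a pair $(g_0,m_0)$ for which $m_0-Pg_0$ is within $\varepsilon r$ of the supremum of $m-Pg$ over the class. For every $(g,m)$ in that class,

$$\begin{aligned}m-\mathbb P_ng&\le m_0-\mathbb P_ng_0^L+\varepsilon r+(\mathbb P_n-P)(g_0^L-g^L)+\mathbb P_n(g^L-g)\\&\le m_0-\mathbb P_ng_0^L+\varepsilon r+\delta\|\mathbb G_n-\mathrm{id}\|_\infty+2\|\mathbb G_n-\mathbb G_n^L\|_\infty.\end{aligned}$$

By Jensen's inequality, $(g_0^L,m_0)$ satisfies (2.5). Chernoff's bound then gives

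$$\Pr\big(m_0-\mathbb P_ng_0^L>(1-3\varepsilon)r\big)\le e^{-\gamma t^2}.$$

By (1.1), $\Pr(\delta\|\mathbb G_n-\mathrm{id}\|_\infty>\varepsilon r)\le2e^{-\gamma t^2}$. These bounds and (2.10) prove the lemma with $C=L'+3L+2$. $\square$

We turn to the examples. They use the localization of the LSE at consecutive knots of the true pmf, a phenomenon described by Balabdaoui et al. (2017). For integers $M\ge3$, let

$$p_M=\frac{19}{36}\,T_2+\frac{17}{36(M-2)}\sum_{\theta=3}^MT_\theta.$$

**Proposition 2.6** *Let $p=p_M$. If $\bar p_n$ is supported on $\{0,\dots,M-1\}$ and is close enough to $p_M$, then*

$$\widehat F_n(1)=\min\big(\mathbb F_n(1),\ \mathbb P_n\psi_*\big). \tag{2.11}$$

*Moreover $P\psi_*=F(1)$, and $\sigma_M^2:=\operatorname{Var}_P\psi_*$ tends to $(19/36)^2$ as $M\to\infty$.*

**Proof.** We have $\Delta p_M(1)=0$ and $\Delta p_M(z)>0$ for $2\le z\le M$. Let $e=(1,-2,1,0,0,\dots)$. The half-space $\{q:\langle e,q\rangle\ge0\}$ of $\ell_2$ contains all square-summable convex sequences. The projection of $\bar p_n$ onto it is

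$$q=\bar p_n+\tfrac16\max\big(0,-\langle e,\bar p_n\rangle\big)\,e.$$

If $\bar p_n$ is close enough to $p_M$, then $\Delta q(z)>0$ for $2\le z\le M$. Also $\Delta q(1)\ge0$, and $q$ vanishes from $M$ on. Hence $q$ is convex, and $q=\widehat p_n$. Since $\psi_*=1_{\{0,1\}}+e/6$, both (2.11) and $P\psi_*=F(1)$ follow.

As $T_\theta\le2/(\theta+1)$, we have $p_M\to\frac{19}{36}T_2$ pointwise. Under $T_2=(\frac23,\frac13,0,\dots)$, the first two moments of $\psi_*$ are $1$ and $19/18$. Therefore

$$\sigma_M^2\to\frac{19}{36}\cdot\frac{19}{18}-\Big(\frac{19}{36}\Big)^2=\Big(\frac{19}{36}\Big)^2.\qquad\square$$

We can now prove the main result. Let $\pi_n(t)$ be the supremum of $\Pr(\sqrt n\|\widehat F_n-F\|_\infty>t)$ over all convex pmfs on $\mathbb N$.

**Theorem 2.7** *There is a universal constant $C$ such that, for all $n\ge1$ and $t>0$,*

$$\pi_n(t)\le e^{-2(18t/19)^2}+Ce^{-9t^2/5}. \tag{2.12}$$

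*Furthermore, for every $t>0$,*

$$\bar\Phi\Big(\frac{36t}{19}\Big)\le\liminf_{n\to\infty}\pi_n(t)\le\limsup_{n\to\infty}\pi_n(t)\le\bar\Phi\Big(\frac{36t}{19}\Big)+Ce^{-9t^2/5}. \tag{2.13}$$

*In particular, $\sup_{n,t}e^{\gamma t^2}\pi_n(t)$ is finite if and only if $\gamma\le648/361$.*

**Proof.** Apply Lemma 2.5 to all test pairs other than $(\psi_*,F(1))$. By Proposition 2.4 we may take $\kappa=20/19$ and $\gamma=9/5<361/200$. Lemma 2.2 then gives

$$\Pr(\sqrt n\|\widehat F_n-F\|_\infty>t)\le\Pr\big(\sqrt n(F(1)-\mathbb P_n\psi_*)>t\big)+Ce^{-9t^2/5}. \tag{2.14}$$

Chernoff's bound and (2.5) yield (2.12).

For the upper bound in (2.13), let $p$ depend on $n$. Along subsequences we may assume that $P\psi_*-F(1)\to B\ge0$ and $\operatorname{Var}_P\psi_*\to\sigma^2$. If $B>0$, the probability on the right of (2.14) tends to zero by Chebyshev's inequality. If $B=0$, then $\sigma\le19/36$ by (2.9). In this case

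$$\sqrt n(F(1)-\mathbb P_n\psi_*)\le\sqrt n(P-\mathbb P_n)\psi_*,$$

and the right side converges in law to $N(0,\sigma^2)$ by Lindeberg's theorem. The upper bound follows.

For the lower bound, take $p=p_M$. With probability tending to one, (2.11) holds, and then $\|\widehat F_n-F\|_\infty\ge(P-\mathbb P_n)\psi_*$. Hence $\liminf_n\pi_n(t)\ge\bar\Phi(t/\sigma_M)$, and we let $M\to\infty$.

The last assertion follows because $648/361<9/5$ and $\bar\Phi(36t/19)$ is of order $t^{-1}e^{-648t^2/361}$ as $t\to\infty$. $\square$

By (2.13) and (1.1), the worst-case tail of the LSE is asymptotically larger than that of $\mathbb F_n$ for every sufficiently large $t$. The discrete LSE is therefore not asymptotically minimax for these tail probabilities.

The same examples show a loss under pointwise squared error. Under $p_M$, (2.11) implies that $\sqrt n(\widehat F_n(1)-F(1))$ converges in law to $\min(Z_1,Z_2)$, where $(Z_1,Z_2)$ is centered Gaussian with variances $F(1)(1-F(1))$ and $\sigma_M^2$. By symmetry, $E\min(Z_1,Z_2)^2=(EZ_1^2+EZ_2^2)/2$, which tends to $19/72$ as $M\to\infty$. Fatou's lemma gives

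$$\liminf_{n\to\infty}\ \sup_{p\text{ convex}}nE\big(\widehat F_n(1)-F(1)\big)^2\ge\frac{19}{72}>\frac14,$$

whereas $nE(\mathbb F_n(x)-F(x))^2\le1/4$ for all $x$ and $F$.

We close the section with two more sharp bounds. Let $\mathrm{KL}(q,p)=\sum_uq(u)\log(q(u)/p(u))$ and $a_n=(2n^{-1}\log\log n)^{1/2}$. For $\mathbb F_n$, the two inequalities below hold without the factor $19/18$, by Pinsker's inequality and by the Chung–Smirnov law.

**Corollary 2.8** *Let $p$ be a convex pmf on $\mathbb N$.*

*(i) For every sample, $\|\widehat F_n-F\|_\infty\le\frac{19}{18}\sqrt{\mathrm{KL}(\bar p_n,p)/2}$.*

*(ii) Under i.i.d. sampling from $p$, $\limsup_n a_n^{-1}\|\widehat F_n-F\|_\infty\le\frac{19}{18}\cdot\frac12$ almost surely.*

*In both statements, $19/18$ is the smallest constant that is valid for all convex pmfs.*

**Proof.** (i) By Jensen's inequality, every test pair satisfies

$$\lambda(m-\mathbb P_ng)\le\mathrm{KL}(\bar p_n,p)+\log Pe^{\lambda(m-g)}.$$

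Insert (2.5), optimize in $\lambda$, and apply Lemma 2.2.

For sharpness, take $p=p_M$ and a small rational $\delta>0$. The pmf $p_M\{1-\delta(\psi_*-F(1))\}$ has rational entries, so it is the empirical pmf of some sample. For that sample, (2.11) gives $F(1)-\widehat F_n(1)\ge\delta\sigma_M^2$, while $\mathrm{KL}(\bar p_n,p_M)=\delta^2\sigma_M^2/2+O(\delta^3)$. Any valid constant is thus at least $2\sigma_M$, which tends to $19/18$.

(ii) Let $\mathbb G_n$ be as in the proof of Lemma 2.5. Let $\mathcal H$ be the set of absolutely continuous functions $H$ on $[0,1]$ with $H(0)=H(1)=0$ and $\int (H')^2\le1$. By Finkelstein (1971), the supremum distance from $a_n^{-1}(\mathbb G_n-\mathrm{id})$ to $\mathcal H$ tends to zero almost surely. Integration by parts and the Cauchy–Schwarz inequality then give, uniformly over $\mathcal T$,

$$m-\mathbb P_ng\le(P-\mathbb P_n)g\le a_n\big(\sqrt{\operatorname{Var}_Pg}+o(1)\big).$$

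If the left side is positive, then $Pg-m\le2\|\mathbb F_n-F\|_\infty$, which tends to zero. The bound now follows from (2.9) and Lemma 2.2.

Under $p_M$, the limit superior is at least $\sigma_M$, by (2.11) and the law of the iterated logarithm for $\mathbb P_n\psi_*$. This proves sharpness. $\square$

## 3 The continuous case

In this section the observations have a convex density $f$ on $(0,\infty)$. The LSE $\widehat f_n$ minimizes $\int g^2-2\int g\,d\mathbb F_n$ over convex integrable functions $g$. Put $D_n=\widehat F_n-\mathbb F_n$ and $R_n(z)=\int_0^zD_n$, and let $\mathcal K_n$ consist of $0$ and the knots of $\widehat f_n$.

We use the following facts from Groeneboom et al. (2001) and Dümbgen et al. (2007). Almost surely, $\widehat f_n$ is a piecewise linear density with finitely many knots, and the last knot exceeds $\max_iX_i$. Moreover,

$$R_n\ge0,\qquad R_n=D_n=0\ \text{ on }\mathcal K_n,\qquad\|\widehat F_n-F\|_\infty\le2\|\mathbb F_n-F\|_\infty. \tag{3.1}$$

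For $0\le y\le1/3$, the least squares line for $1\{u\le1-y\}$ on $[0,1]$ is

$$\ell_y(u)=(1-y)(1+3y-6yu).$$

It satisfies $1\le\ell_y(0)\le4/3$ and $\ell_y(1)=(1-y)(1-3y)\ge0$. Parts (ii) and (iii) of Lemma 2.1 hold for $\ell_y$, with integrals in place of sums and with the same proofs.

Let $W$ have density $2(1-u)$ on $[0,1]$. Then $E\ell_y(W)=1-y^2$ and $\operatorname{Var}\ell_y(W)=2y^2(1-y)^2$, so

$$\frac{E\ell_y(W)^2}{E\ell_y(W)}=1+\frac{y^2(1-3y)}{1+y}. \tag{3.2}$$

The derivative of (3.2) has the sign of $y(1-4y-3y^2)$. The maximum over $[0,1/3]$ is therefore attained at $y_0=(\sqrt7-2)/3$, and it equals $14y_0-2=\kappa_c$.

For $0\le a<x<c$ with $y=(c-x)/(c-a)\le1/3$, define

$$\psi(u)=1_{[0,a]}(u)+\ell_y\Big(\frac{u-a}{c-a}\Big)1_{(a,c]}(u). \tag{3.3}$$

As before, $V(\psi)\le2$ and $P\psi\ge F(x)$. Integration by parts gives

$$(\widehat P_n-\mathbb P_n)\psi=(1-\ell_y(0))D_n(a)+\ell_y(1)D_n(c)+\frac{6y(1-y)}{c-a}\big(R_n(c)-R_n(a)\big). \tag{3.4}$$

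Suppose that $a<x<b$, with $a$ and $b$ consecutive in $\mathcal K_n$, and take $c=\min(b,x+(x-a)/2)$. Either $c=b$ or $\ell_y(1)=0$, so (3.4) is nonnegative. Since $\widehat P_n\psi=\widehat F_n(x)$, we get

$$F(x)-\widehat F_n(x)\le(P-\mathbb P_n)\psi-\big(P\psi-F(x)\big). \tag{3.5}$$

For the opposite deviation, take $c'=\max(a,x-(b-x)/2)$, $y'=(x-c')/(b-c')$ and

$$\phi(u)=\ell_{y'}\Big(\frac{b-u}{b-c'}\Big)1_{(c',b]}(u)+1_{(b,\infty)}(u).$$

The same calculation gives $\widehat P_n\phi=1-\widehat F_n(x)$ and

$$(\widehat P_n-\mathbb P_n)\phi=\frac{6y'(1-y')}{b-c'}R_n(c')\ge0.$$

Also $P\phi\ge1-F(x)$, and $P\phi^2\le P\phi$ by the argument for (2.7). Thus

$$\widehat F_n(x)-F(x)\le(P-\mathbb P_n)\phi,\qquad V(\phi)\le2,\qquad\operatorname{Var}_P\phi\le1/4. \tag{3.6}$$

**Lemma 3.1** *For every $\varepsilon>0$ there is a finite $K>0$ such that, for all convex densities $f$ and all functions (3.3),*

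$$\operatorname{Var}_P\psi\le\kappa_c^2/4+\varepsilon+K\big(P\psi-F(x)\big).$$

**Proof.** On $[0,1/3]\times[0,1]$, consider the continuous functions

$$Q(y,\theta)=E\ell_y(\theta W)^2-\kappa_cE\ell_y(\theta W),\qquad B(y,\theta)=E\ell_y(\theta W)-\Pr(\theta W\le1-y).$$

For $\theta\le1-y$, the function $B$ is nonincreasing in $\theta$. For $\theta\ge1-y$, direct calculation gives

$$B(y,\theta)=\frac{(1-y)(1-\theta)^2(1-y-2y\theta)}{\theta^2}.$$

So $B\ge0$, and $B=0$ only if $y=0$ or $\theta=1$. At such points $Q\le0$, because $\ell_0=1$ and because (3.2) is at most $\kappa_c$. Hence $B$ is bounded away from zero on the compact set $\{Q\ge\varepsilon\}$. It follows that $Q\le\varepsilon+KB$ everywhere, for some $K$.

Rescale the restriction of $P$ to $(a,c]$ so that it is carried by $(0,1]$. Its density is nonnegative, nonincreasing and convex. It is therefore a mixture, of total mass at most one, of the uniform law and the laws of $\theta W$ with $0<\theta\le1$. Under the uniform law, the analogue of $Q$ is nonpositive and the analogue of $B$ is zero. Off $(a,c]$ we have $\psi=1_{[0,x]}$. Integrating over the mixture gives

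$$P\psi^2\le\kappa_cP\psi+\varepsilon+K\big(P\psi-F(x)\big).$$

The lemma follows, since $\kappa_cP\psi-(P\psi)^2\le\kappa_c^2/4$. $\square$

Let $\pi_n^c(t)$ be the supremum of $\Pr(\sqrt n\|\widehat F_n-F\|_\infty>t)$ over all convex densities on $(0,\infty)$.

**Theorem 3.2** *Let $\kappa_c=(14\sqrt7-34)/3$. For every $t>2$,*

$$\bar\Phi(2t/\kappa_c)\le\liminf_{n\to\infty}\pi_n^c(t)\le\limsup_{n\to\infty}\pi_n^c(t)\le e^{-2(t-2)^2/\kappa_c^2}.$$

*In particular, for all sufficiently large $t$, the LSE is not asymptotically minimax over convex densities for the loss $1\{\sqrt n\|\cdot\|_\infty>t\}$.*

**Proof.** We begin with the upper bound. Fix $\varepsilon>0$ and take $K$ from Lemma 3.1. By (1.1), the event $\|\mathbb F_n-F\|_\infty\le\varepsilon/(2K)$ has probability tending to one, uniformly in $f$. On this event, whenever the left side of (3.5) is positive, we have $P\psi-F(x)\le\varepsilon/K$, and so

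$$\operatorname{Var}_P\psi\le\sigma^2:=\kappa_c^2/4+2\varepsilon.$$

At points $x$ not covered by (3.5) and (3.6), we have $\widehat F_n(x)=\mathbb F_n(x)$.

Let $\mathcal G$ be the class of left-continuous functions $g$ on $(0,1)$ with $V(g)\le2$ and with variance at most $\sigma^2$ under the uniform law. Put $S(H)=\sup_{g\in\mathcal G}\int H\,dg$. The quantile transformation and integration by parts show that, on the above event,

$$\sqrt n\|\widehat F_n-F\|_\infty\le S\big(\sqrt n(\mathbb G_n-\mathrm{id})\big).$$

The functional $S$ does not depend on $f$, and it is 2-Lipschitz for the supremum norm. By Donsker's theorem, the right side converges in law to $S(\mathbb U)$, where $\mathbb U$ is a Brownian bridge. This is the supremum of a centered Gaussian process whose variances are at most $\sigma^2$, and

$$ES(\mathbb U)\le2E\|\mathbb U\|_\infty=\sqrt{2\pi}\log2<2.$$

The Gaussian concentration inequality (Borell, 1975) gives $\Pr(S(\mathbb U)\ge t)\le e^{-(t-2)^2/(2\sigma^2)}$. Letting $\varepsilon\to0$ proves the upper bound.

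For the lower bound, put $w=\kappa_c/(2(1-y_0^2))\in(0,1)$. For $M>1$, take the convex density

$$f(u)=2w(1-u)_++2(1-w)(M-u)_+/M^2.$$

Let $\psi$ be the function (3.3) with $a=0$, $c=1$ and $x=1-y_0$. Since $f$ is linear on $[0,1]$, we have $P\psi=F(x)$. As $M\to\infty$, (3.2) gives $P\psi\to\kappa_c/2$ and $P\psi^2\to\kappa_c^2/2$. Hence $\operatorname{Var}_P\psi\to\kappa_c^2/4$.

Fix $M$. The convexity of $\widehat f_n$ and (3.4) imply

$$\widehat F_n(x)\le\widehat P_n\psi=\mathbb P_n\psi+\ell_{y_0}(1)D_n(1)+6y_0(1-y_0)R_n(1). \tag{3.7}$$

We show that $R_n(1)$ and the positive part of $D_n(1)$ are $o_p(n^{-1/2})$. This is a one-sided form of the boundary conditions in Chen and Wellner (2016), and we prove it directly.

Let $\delta_n$ be the distance from $1$ to $\mathcal K_n$. If $\delta_n>h$, then $\widehat F_n$ is a polynomial of degree at most two on $[1-h,1+h]$. Since $f$ changes slope at $1$, the function $F$ lies at a positive distance from such polynomials on that interval. So (3.1) implies that $\delta_n\to0$ in probability, and then

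$$R_n(1)\le\delta_n\|D_n\|_\infty\le3\delta_n\|\mathbb F_n-F\|_\infty=o_p(n^{-1/2}).$$

If $1$ is a knot or lies beyond the last knot, then $D_n(1)=0$. Otherwise let $\phi_n$ be the function in (3.6) at the point $1$, and put $r_n=\phi_n-1_{(1,\infty)}$. By (3.6), $D_n(1)\le(P-\mathbb P_n)r_n$. A least squares line fits at least as well as the constants $0$ and $1$, so

$$\int r_n^2\le\min(1-c',b-1)\le\delta_n.$$

As $f$ is bounded, $Pr_n^2\to0$ in probability. The functions $r_n$ are uniformly bounded and have variation at most $3$, so they lie in a fixed Donsker class. Asymptotic equicontinuity gives $(P-\mathbb P_n)r_n=o_p(n^{-1/2})$.

It now follows from (3.7) that

$$\sqrt n\big(F(x)-\widehat F_n(x)\big)\ge\sqrt n(P-\mathbb P_n)\psi-o_p(1).$$

Hence $\liminf_n\pi_n^c(t)\ge\bar\Phi\big(t/\sqrt{\operatorname{Var}_P\psi}\big)$, and letting $M\to\infty$ proves the lower bound.

Finally, $\kappa_c>1$ implies that $\bar\Phi(2t/\kappa_c)>2e^{-2t^2}$ for all large $t$. For these $t$, (1.1) shows that the asymptotic maximal risk of $\mathbb F_n$ is strictly smaller than that of $\widehat F_n$. $\square$

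## References

- BALABDAOUI, F. and DUROT, C. (2015). Marshall lemma in discrete convex estimation. *Statist. Probab. Lett.* **99** 143–148.
- BALABDAOUI, F., DUROT, C. and KOLADJO, F. (2017). On asymptotics of the discrete convex LSE of a p.m.f. *Bernoulli* **23** 1449–1480.
- BALABDAOUI, F. and WELLNER, J. A. (2007). A Kiefer–Wolfowitz theorem for convex densities. In *Asymptotics: Particles, Processes and Inverse Problems*, IMS Lecture Notes Monogr. Ser. **55** 1–31.
- BENNETT, G. (1962). Probability inequalities for the sum of independent random variables. *J. Amer. Statist. Assoc.* **57** 33–45.
- BORELL, C. (1975). The Brunn–Minkowski inequality in Gauss space. *Invent. Math.* **30** 207–216.
- CHEN, Y. and WELLNER, J. A. (2016). On convex least squares estimation when the truth is linear. *Electron. J. Stat.* **10** 171–209.
- DÜMBGEN, L., RUFIBACH, K. and WELLNER, J. A. (2007). Marshall's lemma for convex density estimation. In *Asymptotics: Particles, Processes and Inverse Problems*, IMS Lecture Notes Monogr. Ser. **55** 101–107.
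- DUROT, C., HUET, S., KOLADJO, F. and ROBIN, S. (2013). Least-squares estimation of a convex discrete distribution. *Comput. Statist. Data Anal.* **67** 282–298.
- DVORETZKY, A., KIEFER, J. and WOLFOWITZ, J. (1956). Asymptotic minimax character of the sample distribution function and of the classical multinomial estimator. *Ann. Math. Statist.* **27** 642–669.
- FINKELSTEIN, H. (1971). The law of the iterated logarithm for empirical distributions. *Ann. Math. Statist.* **42** 607–615.
- GROENEBOOM, P., JONGBLOED, G. and WELLNER, J. A. (2001). Estimation of a convex function: characterizations and asymptotic theory. *Ann. Statist.* **29** 1653–1698.
- HOEFFDING, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* **58** 13–30.
- KIEFER, J. and WOLFOWITZ, J. (1976). Asymptotically minimax estimation of concave and convex distribution functions. *Z. Wahrsch. Verw. Gebiete* **34** 73–85.
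- MARSHALL, A. W. (1970). Discussion of Barlow and van Zwet's paper. In *Nonparametric Techniques in Statistical Inference*. Cambridge University Press, 174–176.
- MASSART, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **18** 1269–1283.
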